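# A SHORT PROOF OF FEASIBLE ASCENT FOR THE LAM–GHOSH ROBUST ESTIMATION ALGORITHM WITH BOUNDED COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Lam and Ghosh that, for a bounded cost function, their algorithm for robust bivariate estimation stays feasible and strictly improves its objective until it stops. The proof rests on one observation: the step size is the first positive point at which one of three polynomials, all positive at zero, vanishes. Validity, feasibility and strict ascent then follow together by continuity, without case analysis or convexity. For bounded costs, the same observation shows that the squared sensitivities are summable along any run that does not stop. An example shows that the distributions themselves need not converge when the distance constraint is removed.

## 1 INTRODUCTION

A performance estimate is only as reliable as the input distribution behind it. One way to account for errors in that distribution is to compute the extreme values of the estimate over a statistical neighborhood of a benchmark model (Hansen and Sargent 2008; Glasserman and Xu 2014). If the uncertain distribution is sampled once, the objective is linear in it. Two independent samples already give a program that is in general non-convex:

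$$
\begin{array}{ll}
\max & E_P[h(X,Y)]\\
\text{subject to} & X,Y\sim P \text{ i.i.d.}\\
& P\ll P_0,\quad \chi^2(P,P_0)\le \eta .
\end{array}\tag{1}
$$

Here $h$ is the cost function, $P_0$ is the benchmark, and $\chi^2(P,P_0)=E_0[(dP/dP_0)^2]-1$.

Lam and Ghosh (2013) introduced an iterative change of measure for (1). Their main result, Theorem 1, says that for bounded $h$ the iterates are feasible and strictly ascending until the algorithm stops. Their step size is a minimum of up to three thresholds, and their proof has a separate part for each. One bounds the objective increment according to the sign of its curvature, one checks the sign of the new density, and one solves a convex quadratic inequality. A further analysis in three cases shows that the sensitivity of the objective tends to zero when $\eta=\infty$.

We know of no other published proof of this theorem. The later method of Ghosh and Lam (2019) treats more general objectives, but it is a different algorithm, of Frank–Wolfe type. On a finite support, the search direction considered here is that of the replicator dynamics (Taylor and Jonker 1978). Optimization along this direction is studied by Tseng, Bomze, and Schachinger (2011) and Bomze et al. (2019), in finite dimensions and under linear constraints. One could also appeal to the textbook limited line search (Bertsekas 1999). That route requires showing first that the prescribed step maximizes the objective over the feasible segment, which brings back the same three verifications and the curvature cases.

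Our aim is to replace these verifications by a single argument. Along the search ray we follow the slope of the objective, the lowest value of the density, and the slack in the constraint. As long as neither stopping criterion holds, all three start out positive. The step size is the first point at which one of them vanishes, so none can become negative during the step. This also shows that the step is nonzero, a fact that strict ascent requires and that the original proof leaves implicit.

The ingredients are not new. Moving to the first zero of the directional derivative goes back to Curry (1944), and truncating a step at the boundary is standard in feasible direction methods (Zoutendijk 1960). The product rule for the derivative appears in Lam (2016), and the resulting variance identity is a form of the fundamental theorem of natural selection (Fisher 1930). The two quadratic expansions we use, and the role of each individual threshold, are in Lam and Ghosh (2013). Our contribution is to read the whole step rule as one first zero, and the shorter proofs that result.

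Section 2 states the algorithm. Sub-section 3.1 proves the theorem under its original hypothesis, using none of the results cited above. The remaining sub-sections contain by-products: Sub-section 3.2 concerns convergence, and Sub-section 3.3 carries the step rule over to more variables and other distances.

## 2 THE ALGORITHM

Let $h$ be bounded and measurable, not necessarily symmetric. The benchmark $P_0$ is arbitrary, and $0\le\eta\le\infty$. We write $E_k$ and $sd_k$ for expectation and standard deviation when $X$ and $Y$ are i.i.d. under the $k$-th iterate $P_k$.

The algorithm starts at $P_0$. Given $P_k$, it computes $L_k=dP_k/dP_0$, the distance $D_k=E_0[L_k^2]-1$, and

$$
H_k(x)=\int \big(h(x,y)+h(y,x)\big)\,dP_k(y),\qquad \sigma_k=sd_k(H_k(X)).
$$

We call $\sigma_k$ the *sensitivity*. The algorithm stops if $D_k=\eta$ or $\sigma_k=0$. Otherwise it forms the direction $\nu_k=(H_k-E_kH_k)/\sigma_k$, the numbers

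$$
q_k=E_k[h(X,Y)\nu_k(X)\nu_k(Y)],\qquad m_k=\inf_{\operatorname{supp}(P_k)}\nu_k,\qquad
\alpha_k=E_0[L_k^2\nu_k^2],\qquad \beta_k=E_0[L_k^2\nu_k],
$$

and the thresholds

$$
A_k=-\frac{\sigma_k}{2q_k},\qquad B_k=-\frac1{m_k},\qquad
C_k=\frac{\sqrt{\beta_k^2+\alpha_k(\eta-D_k)}-\beta_k}{\alpha_k}.\tag{2}
$$

It then moves to

$$
dP_{k+1}=(1+s_k\nu_k)\,dP_k,\qquad
s_k=\begin{cases}\min\{A_k,B_k,C_k\}&\text{if } q_k<0,\\ \min\{B_k,C_k\}&\text{if } q_k\ge0.\end{cases}\tag{3}
$$

When $\eta=\infty$, the threshold $C_k$ and the criterion $D_k=\eta$ are omitted.

Two remarks connect this description to that of Lam and Ghosh (2013).

1. They write $\sqrt{\delta_{k+1}}$ for $s_k$ and express the thresholds through $\bar H_k=\sigma_k\nu_k$. Cancelling powers of $\sigma_k$ in their formulas gives (2).
2. They define $B_k$ by a minimum over the support, which need not be attained, and later use an essential infimum. Our proofs cover both the infimum and the $P_k$-essential infimum as the definition of $m_k$.

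## 3 THEORETICAL PROPERTIES

### 3.1 Ascendency Guarantee

**Theorem 1** (Lam and Ghosh 2013) *Let $h$ be bounded and measurable. Every iterate $P_k$ is a probability distribution with $P_k\ll P_0$ and $\chi^2(P_k,P_0)\le\eta$. If the algorithm does not stop at $P_k$, then $E_{k+1}[h(X,Y)]>E_k[h(X,Y)]$.*

*Proof.* The benchmark is feasible. Suppose that $P_k$ is feasible and the algorithm does not stop there, so that $\sigma_k>0$ and $D_k<\eta$. The function $\nu_k$ is bounded, with mean $0$ and variance $1$ under $P_k$, and $E_0[L_k^2]$ is finite. Hence $-\infty<m_k<0$ and $0<\alpha_k<\infty$.

For $s\ge0$, the signed measure $(1+s\nu_k)\,dP_k$ has mass one and objective value

$$
J(s)=E_k\big[h(X,Y)(1+s\nu_k(X))(1+s\nu_k(Y))\big].
$$

The product rule gives $J'(0)=E_k[h(X,Y)(\nu_k(X)+\nu_k(Y))]=E_k[H_k\nu_k]=\sigma_k$. The slope, the lowest density and the slack are therefore

$$
\begin{aligned}
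a(s)&:=J'(s)=\sigma_k+2q_ks,\\
b(s)&:=\inf\,(1+s\nu_k)=1+m_ks,\\
c(s)&:=\eta+1-E_0[L_k^2(1+s\nu_k)^2]=\eta-D_k-2\beta_ks-\alpha_ks^2,
\end{aligned}
$$

with $c$ omitted when $\eta=\infty$.

These polynomials are positive at $0$, and their positive roots are exactly the numbers in the minimum (3): $A_k$ for $a$ (present only if $q_k<0$), $B_k$ for $b$, and $C_k$ for $c$. Thus $s_k>0$ is the first point at which any of them vanishes. By continuity, all three are positive on $[0,s_k)$ and nonnegative at $s_k$.

Now $b(s_k)\ge0$ says that $P_{k+1}\ll P_k$ is a probability distribution, $c(s_k)\ge0$ says that it is feasible, and $a>0$ on $[0,s_k)$ gives $J(s_k)>J(0)$. □

### 3.2 Convergence

The same polynomials bound the gain at each step from below. This replaces the three cases in Sub-section 3.2 of Lam and Ghosh (2013), and it applies to finite $\eta$ as well.

**Proposition 1** *Suppose that $|h|\le M$ and that the algorithm never stops. Then*

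$$
\sum_{k\ge0}\sigma_k^2\le16M^2,
$$

*and in particular $\sigma_k\to0$. If, in addition, $P_0$ is a distribution on $\mathbb R^d$ and $h$ is continuous, then every weak limit point of the iterates has zero sensitivity.*

*Proof.* If $c(s_k)=0$, then $D_{k+1}=\eta$ and the algorithm stops. So $s_k$ is a root of $a$ or $b$. Since $|q_k|\le M(E_k|\nu_k|)^2\le M$ and $|m_k|\le4M/\sigma_k$, neither has a root in $[0,\sigma_k/(4M))$. As $a$ is affine and $a(s_k)\ge0$,

$$
J(s_k)-J(0)=s_k\,\frac{a(0)+a(s_k)}2\ \ge\ \frac{s_k\sigma_k}2\ \ge\ \frac{\sigma_k^2}{8M}.
$$

The gains add up to at most $2M$, which proves the bound.

For the last claim, let $g(x,y)=h(x,y)+h(y,x)$. The squared sensitivity at a distribution $P$ equals

$$
E_P[g(X,Y)g(X,Z)]-\big(E_P[g(X,Y)]\big)^2,
$$

where $X,Y,Z$ are i.i.d. under $P$. The integrands are bounded and continuous, and weak convergence on $\mathbb R^d$ passes to product measures. The expression is therefore weakly continuous in $P$, and it vanishes at every limit point. □

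Proposition 1 of Lam and Ghosh (2013) is worded more strongly. It asserts that, for bounded $h$ and $\eta=\infty$, the iterates converge to a probability distribution with zero sensitivity. Their proof establishes that the sensitivity tends to zero. The next example shows that a limiting distribution need not exist.

**Example 1** Work on $\mathbb R$, with $\eta=\infty$, $h(x,y)=\arctan x$, and $P_0(\{n\})=2^{-n}$ for integers $n\ge1$. Suppose that $P_k$ has support $\{k+1,k+2,\dots\}$, as it does for $k=0$. Since $H_k(x)$ is $\arctan x$ plus a constant, $\sigma_k>0$ and $\nu_k$ is strictly increasing, so $m_k=\nu_k(k+1)$. Also $q_k=0$, because $h$ does not depend on $y$. Hence $s_k=B_k$, and the factor $1-\nu_k/m_k$ removes the atom at $k+1$ and no other. By induction, the algorithm never stops and $P_k((-\infty,k])=0$ for all $k$. No subsequence converges weakly to a probability distribution on $\mathbb R$.

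### 3.3 More Variables and Other Distances

Lam and Ghosh (2013) suggest extending their method to more than two i.i.d. variables and to distances such as the Kullback–Leibler divergence. If the first zero is taken as the *definition* of the step, the proof of Theorem 1 covers both extensions, although the step generally has no closed form.

Let $h(x_1,\dots,x_T)$ be bounded and measurable. Let $\phi:[0,\infty)\to\mathbb R$ be continuous with $\phi(1)=0$, for instance $\phi(u)=u\log u$. In Section 2, use

$$
D_k=E_0[\phi(L_k)],\qquad H_k(x)=\sum_{t=1}^T E_k[h(X_1,\dots,X_{t-1},x,X_{t+1},\dots,X_T)],
$$

and keep the definitions of $\sigma_k$, $\nu_k$, $m_k$, $B_k$ and the stopping criteria. Let $s_k$ be the first point of $[0,B_k]$ at which one of the functions

$$
a(s)=\frac{d}{ds}E_k\Big[h(X_1,\dots,X_T)\prod_{t=1}^T(1+s\nu_k(X_t))\Big],\qquad
b(s)=1+m_ks,\qquad
c(s)=\eta-E_0\big[\phi(L_k(1+s\nu_k))\big]
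$$

vanishes, and set $dP_{k+1}=(1+s_k\nu_k)\,dP_k$.

**Proposition 2** *For $h$ and $\phi$ as above and $0\le\eta<\infty$, this algorithm is well defined. Its iterates are probability distributions with $D_k\le\eta$, and every step strictly increases $E_k[h(X_1,\dots,X_T)]$.*

*Proof.* We have $D_0=0$. Suppose that $P_k$ is feasible and the algorithm does not stop there. The density $L_k$ is a finite product of bounded functions, so $c$ is continuous on $[0,B_k]$ by bounded convergence. The functions $a$ and $b$ are polynomials, and the product rule gives $a(0)=E_k[H_k\nu_k]=\sigma_k$. All three are thus continuous and positive at $0$. Since $b(B_k)=0$, the first zero $s_k$ exists and is positive. As in Theorem 1, the inequalities $b(s_k)\ge0$, $c(s_k)\ge0$ and $a>0$ on $[0,s_k)$ give the three conclusions. □
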